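# The Mirror Descent Step in Adversarial Inverse Reinforcement Learning Costs a Factor of the Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

Mirror descent adversarial inverse reinforcement learning (MD-AIRL) trains an agent on the sum of a mirror descent reward, weighted by $\lambda$, and a state discriminator. Its existing theory covers the first term alone. We ask how large $\lambda$ must be for the full algorithm, with the Shannon regularizer and exact subroutines, to reach the expert in every finite MDP. Let $\kappa=\gamma/(1-\gamma)$ be the effective horizon. Without the mirror descent step, the condition is exactly $\lambda>\kappa$. With any fixed step size $\eta\in(0,1)$, we prove matching upper and lower bounds of order $\kappa^2$. A step introduced for stability can therefore destroy global convergence. The cause is the statewise normalization of the reward. Deleting it restores convergence for every $\lambda>\kappa$, at a rate that does not depend on the MDP.

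## 1 Introduction

A basic requirement of an imitation learning method is that it finds the expert when its subroutines make no errors. Adversarial imitation learning (AIL) [2, 3, 4] does not meet this requirement automatically. A discriminator describes the current agent, and an agent that optimizes its signal too aggressively overshoots.

Han et al. [1] proposed to slow down reward learning by mirror descent (MD). In each round, their algorithm MD-AIRL moves a fraction $\eta_t$ of the way from the agent to the expert and converts the resulting policy into a reward $\psi_t$. The agent is then trained by regularized reinforcement learning (RL) on

$$\lambda\,\psi_t(s,a)+d_t(s),\tag{1}$$

where $d_t$ is the logit of a state discriminator. Their convergence theorems concern $\psi_t$ alone, and they name the "impurity" of (1) as a limitation.

This leaves a natural question. For which $\lambda$ does training on (1) converge, and does the MD step enlarge that range? We find that a constant MD step shrinks the range by a factor of the horizon $\kappa=\gamma/(1-\gamma)$. For example, at $\gamma=0.99$ every $\lambda>99$ works in every MDP if the MD step is switched off. With $\eta=1/2$, every $\lambda\le1225$ fails in some MDP.

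**Table 1:** An overview of the results. The constant 432 assumes $\gamma\ge1/2$.

| Reward update | Step sizes | Fails in some MDP if | Converges in every MDP if |
|---|---|---|---|
| No MD step | $\eta_t\equiv1$ | $\lambda\le\kappa$ | $\lambda>\kappa$ |
| **MD-AIRL** | $\eta_t\equiv\eta\in(0,1)$ | $\lambda\le\frac12\eta(1-\eta)\kappa^2$ | $\lambda\ge432\kappa^2/\eta$ |
| MD-AIRL | $\eta_t\to0$, $\sum\eta_t=\infty$ | $\lambda\le\kappa/2$ | $\lambda>\kappa$ |
| Without normalization | nonincreasing, $\sum\eta_t=\infty$ | $\lambda\le\kappa/2$ | $\lambda>\kappa$ |

**Our contributions.**

- We construct MDPs in which MD-AIRL stays far from the expert forever, from an open set of initial policies, with $\lambda$ of order $\kappa^2$ (Sections 5 and 7).
- We prove that order $\kappa^2$ suffices, with no assumption on mixing, coverage or the number of states (Section 5).
- We identify the term responsible and show that order $\kappa$ suffices without it (Sections 4 and 6).

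## 2 Related Works

**Mirror descent.** Relative smoothness [8, 9] is the standard route to global guarantees for MD. It does not apply directly to MD-AIRL, whose normalization adds a state reward that changes with the iterate. For the unnormalized update of Section 6, the standard argument covers $\kappa/\lambda+\eta_t\le1$. Our Theorem 3 reaches $\eta_t=1$ with a different potential. Local stability of MD is studied in [10], and nonconvergent examples based on specially designed mirror maps appear in [11, 12]. Our example uses the Shannon entropy, and its mechanism needs sequential decisions.

**Imitation learning.** The closest work is [1], which builds on regularized IRL [4] and analyzes the case $\lambda=\infty$. Arenz and Neumann [5] showed that a density-ratio reward with a suitable KL penalty to the previous policy guarantees improvement even under large policy updates. Our Proposition 1 adapts this idea. Lee et al. [6] observed that greedy responses to state-density rewards can oscillate. Zhou et al. [7] bound a regularized saddle-point gap for a different AIL algorithm. To our knowledge, neither a convergence theorem for (1) nor a lower bound superlinear in $\kappa$ was known.

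**Learning theory.** We use standard facts about regularized MDPs [13, 14], including the fact that KL regularization accumulates value functions in the logits [15]. Our upper bound uses a norm defined by a supremum over products of operators, a device that goes back to Rota and Strang [16]. Our lower bound uses the usual max-plus limit of log-sum-exp [17].

## 3 Background

We consider a finite MDP with kernel $P$, initial distribution $\nu$ and discount $\gamma\in(0,1)$, in which every state is reachable. All policies, including the expert $\pi_E$, are stationary and have full support. We write $\pi^s=\pi(\cdot|s)$ and $(Pv)(s,a)=\sum_{s'}P(s'|s,a)v(s')$, and $P_\pi$ denotes the state kernel of $\pi$. The visitation density is the positive solution of

$$\rho_\pi=(1-\gamma)\nu+\gamma\rho_\pi P_\pi,\tag{2}$$

and $\rho_E=\rho_{\pi_E}$. We compare policies through their actions and through their states:

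$$D(\sigma\Vert\pi)=\sum_s\rho_\sigma(s)\,\mathrm{KL}(\sigma^s\Vert\pi^s),\qquad K(\sigma\Vert\pi)=\mathrm{KL}(\rho_\sigma\Vert\rho_\pi).$$

The imitation error is $\mathcal E_t=D(\pi_E\Vert\pi_t)$. It tends to zero exactly when $\pi_t\to\pi_E$.

**Definition 1 (Exact MD-AIRL).** Given $\lambda>0$ and step sizes $\eta_t\in(0,1]$, round $t$ computes

$$\phi_t^s=\operatorname*{argmin}_{p}\ \eta_t\mathrm{KL}(p\Vert\pi_E^s)+(1-\eta_t)\mathrm{KL}(p\Vert\pi_t^s),\qquad d_t=\log\frac{\rho_E}{\rho_{\pi_t}},$$

$$\pi_{t+1}=\operatorname*{argmax}_\sigma\ \langle\rho_\sigma,d_t\rangle-\lambda D(\sigma\Vert\phi_t).$$

This is Algorithm 1 of [1] with the Shannon regularizer and every subproblem solved exactly. The last line is entropy-regularized RL at temperature $\lambda$ on the reward (1), with $\psi_t=\log\phi_t$. Taking $\eta_t=1$ switches off the MD step.

**Definition 2 (Safe weights).** Given $\gamma$ and the step sizes, $\lambda$ is *safe* if $\pi_t\to\pi_E$ for every finite MDP, expert and initial policy. For $\eta_t\equiv\eta$, let $\lambda_*(\gamma,\eta)$ be the supremum of the unsafe weights.

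## 4 MD-AIRL as a Recursion on Logits

**The normalizing term.** Put $b_t=1-\eta_t$. Solving for $\phi_t$ gives

$$\psi_t=\eta_t\log\pi_E+b_t\log\pi_t+u_t,\qquad u_t(s)=-\log\sum_a\pi_E(a|s)^{\eta_t}\pi_t(a|s)^{b_t}\ge0.\tag{3}$$

The term $u_t$ places $\psi_t$ in the reward space $\Psi_\Omega(\Pi)$ of [1]. It vanishes when $\eta_t=1$, is of second order near the expert, and has no effect in a bandit. In an MDP, however, it pays the agent for visiting states where it disagrees with the expert.

**Update rules.** For a function $\theta(s,a)$, let $\pi[\theta]$ be the policy proportional to $\pi_Ee^{\theta}$, and let $\Lambda(\theta)(s)=\log\sum_a\pi_E(a|s)e^{\theta(s,a)}$.

**Lemma 1 (Logit recursion).** *If $\pi_t=\pi[\theta_t]$, then $\phi_t=\pi[b_t\theta_t]$ and $\pi_{t+1}=\pi[\theta_{t+1}]$, where*

$$\theta_{t+1}=b_t\theta_t+\gamma Pv_t.\tag{4}$$

*Here $v_t$ is the fixed point of the sup-norm $\gamma$-contraction*

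$$v\mapsto d_t/\lambda+\Lambda(b_t\theta_t+\gamma Pv)-\Lambda(b_t\theta_t),\tag{5}$$

*and it satisfies*

$$\sum_{i\ge0}\gamma^iP_{\phi_t}^id_t\le\lambda v_t\le\sum_{i\ge0}\gamma^iP_{\pi_{t+1}}^id_t.\tag{6}$$

Two horizons enter this loop. Logit errors accumulate along the past to form $d_t$, and $d_t$ accumulates along the future to form $v_t$. The issue is whether both accumulations can be sustained round after round.

## 5 Convergence Analyses

**A baseline example.** Suppose that the initial state has two actions, leading to two distinct absorbing states with one action each. Let $z_t$ be the agent's log-odds of the first action minus the expert's. Definition 1 gives

$$z_{t+1}=(1-\eta_t-\kappa/\lambda)\,z_t.\tag{7}$$

Thus $\lambda\le\kappa/2$ is always unsafe, and $\lambda\le\kappa$ is unsafe when $\eta_t\equiv1$.

Theorem 1 shows that intermediate step sizes allow a much worse failure, even when they vary with time.

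**Theorem 1 (Persistent failure).** *Let $\gamma\in(0,1)$, $0<\eta_-\le\eta_+<1$, and*

$$0<\lambda\le\frac{\eta_-^2(1-\eta_+)}{2\eta_+}\,\kappa^2.$$

*For every $M>0$, there are a finite MDP with three actions, an expert, and a nonempty open set of initial policies with the following property. For every sequence $\eta_t\in[\eta_-,\eta_+]$, exact MD-AIRL started in this set has $\mathcal E_t\ge M$ for all $t$.*

Theorem 2 shows that the exponent of $\kappa$ is sharp.

**Theorem 2 (Global convergence).** *Let $\gamma\ge1/2$, $0<\eta_-\le\eta_t\le1$, and $\lambda\ge432\kappa^2/\eta_-$. In every finite MDP, exact MD-AIRL satisfies*

$$\mathcal E_T\le2\,(1-\eta_-/2)^{T-1}\,\Vert\log(\pi_1/\pi_E)\Vert_\infty.$$

Vanishing step sizes also remove the failure, although our guarantee then involves the smallest expert probability.

**Proposition 1 (Vanishing step sizes).** *Let $\lambda>\kappa$ and $m_E=\min_{s,a}\rho_E(s)\pi_E(a|s)$. Whenever $\eta_t\le1-\kappa/\lambda$,*

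$$\mathcal E_{t+1}\le\Bigl(1-\eta_t+\frac{\lambda\eta_t^2}{4m_E^2}\Bigr)\mathcal E_t.$$

*In particular, $\lambda$ is safe if $\eta_t\to0$ and $\sum_t\eta_t=\infty$.*

All proofs are in Appendix A.

## 6 Algorithm: MD-AIRL without Normalization

The repair is to delete $u_t$ from (3).

> **Algorithm 1.** For $t=1,2,\dots$:
> 1. Compute $d_t=\log(\rho_E/\rho_{\pi_t})$.
> 2. Set $\tilde\psi_t=\eta_t\log\pi_E+(1-\eta_t)\log\pi_t$.
> 3. Obtain $\pi_{t+1}$ by entropy-regularized RL at temperature $\lambda$ on $\lambda\tilde\psi_t+d_t$.

**Theorem 3 (Unnormalized rewards).** *Let $\lambda>\kappa$, and let $\eta_t\in(0,1]$ be nonincreasing. In every finite MDP, Algorithm 1 satisfies*

$$\mathcal E_{T+1}\le\Vert\log(\pi_1/\pi_E)\Vert_\infty\prod_{t=1}^T\max\{\kappa/\lambda,\ 1-\eta_t\}.$$

At $\eta_t\equiv1$ the two algorithms coincide. Combining the three theorems with (7) answers our question.

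**Corollary 1 (Thresholds).** *Without the MD step, $\lambda$ is safe if and only if $\lambda>\kappa$. For $\eta\in(0,1)$ and $\gamma\ge1/2$,*

$$\tfrac12\eta(1-\eta)\,\kappa^2\le\lambda_*(\gamma,\eta)\le432\,\kappa^2/\eta.$$

## 7 A Worst-Case Environment

The environment of Theorem 1 is a ring of $n$ corridors. Its states are the pairs $(j,i)\in\mathbb Z_n\times\{0,\dots,L\}$ and an absorbing state $\bot$. We call $(j,0)$ the entrance of corridor $j$, and we read $(j,L+1)$ as $\bot$. There are parameters $\mu,\alpha>0$ and a large scale $R$. The initial distribution is proportional to $e^{-R\alpha i}$ at $(j,i)$ and to $1$ at $\bot$.

**Table 2:** The actions at $(j,i)$.

| Action | Next state | Expert probability, up to normalization |
|---|---|---|
| quit | $(j,i+1)$ with probability $1/R$, otherwise $\bot$ | $1$ |
| walk | $(j,i+1)$ | $e^{-R\mu}$ |
| jump | $(j-1,0)$ | $e^{-R}$ |

Informally, a disturbance travels around the ring at one corridor per round. Each corridor passes through three phases.

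1. **Loading.** The preceding entrance becomes valuable, so the agent jumps at every state of the corridor. The interior is then undervisited, and the discriminator offers about $R\alpha i$ at depth $i$.
2. **Firing.** The MD step shrinks the logits. Jumping, which the expert dislikes most, loses to walking throughout the corridor. Normalization makes walking free, so the entrance gains value about $R\alpha\sum_i i\gamma^i/\lambda$. This is where $\kappa^2$ appears. The gain loads the next corridor.
3. **Resting.** The logits decay until the disturbance returns.

Algorithm 1 would charge the walking agent $u_t$ at every state of the corridor.

## 8 Conclusions and Discussion

For every constant step size in $(0,1)$, the weight needed by exact MD-AIRL is quadratic in the horizon. It becomes linear if the MD step is removed, if the step sizes vanish, or if the reward is left unnormalized.

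Our bounds match in $\kappa$ for fixed $\eta$, but we have not determined the sharp dependence on $\eta$ near $0$ or $1$. We treat only the Shannon regularizer. The results are worst-case statements about exact subroutines, and the counterexample uses very small probabilities. They do not contradict the analysis of the pure reward in [1]. Nor do they predict failure in its MuJoCo experiments, which use $\lambda\le0.01$ and solve the subproblems only approximately.

## Appendix A: Proofs

We begin with two standard facts, proved for completeness.

**Lemma 2.** *(a) $K(\sigma\Vert\pi)\le\kappa D(\sigma\Vert\pi)$.*

*(b) Given a reward $r$, let $v$ solve $v=\log\sum_ae^{r+\gamma Pv}$, and put $\pi^+=e^{r+\gamma Pv-v}$. Then $J(\sigma)=\mathbb E_{s\sim\rho_\sigma,a\sim\sigma^s}[r-\log\sigma]$ satisfies $J(\pi^+)-J(\sigma)=D(\sigma\Vert\pi^+)$. In particular, $\pi^+$ is its unique maximizer.*

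*Proof.* For (a), apply joint convexity, data processing and the chain rule to (2). This gives $K\le\gamma\,\mathrm{KL}(\rho_\sigma P_\sigma\Vert\rho_\pi P_\pi)\le\gamma(K+D)$.

For (b), substitute $r=\log\pi^++v-\gamma Pv$. By (2), $J(\sigma)=(1-\gamma)\langle\nu,v\rangle-D(\sigma\Vert\pi^+)$. ∎

### A.1 Proof of Lemma 1

Equation (3) gives $\phi_t=\pi[b_t\theta_t]$. The map (5) equals $v\mapsto d_t/\lambda+\log\sum_a\phi_te^{\gamma Pv}$, which is a $\gamma$-contraction. Lemma 2(b) with $r=\log\phi_t+d_t/\lambda$ gives $\pi_{t+1}\propto\phi_te^{\gamma Pv_t}$, proving (4).

At each state, $\Lambda$ is convex with gradient $\pi[\theta]$. Hence

$$\gamma P_{\phi_t}v_t\le v_t-d_t/\lambda\le\gamma P_{\pi_{t+1}}v_t.$$

Iterating these inequalities gives (6). ∎

### A.2 Proof of Theorem 1

**Parameters.** Put

$$p=\eta_-^2/\eta_+,\qquad b_-=1-\eta_+,\qquad g=\eta_-(1-\gamma+\gamma\eta_-)<1.$$

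For $\eta\in[\eta_-,\eta_+]$ and $b=1-\eta$, we have $1-\gamma b=1-\gamma+\gamma\eta$, so

$$g/(1-\gamma b)\in[p,\eta_-].\tag{8}$$

Choose $\mu\in(0,\gamma b_-p)$ so close to its upper limit that $\mu+(1-\gamma)p>b_-p$.

Since $\sum_{i\ge0}i\gamma^{i+1}=\kappa^2$, we can choose $L$ with $S=\sum_{i=0}^Li\gamma^{i+1}\ge(1+g)\kappa^2/2$. Define

$$\alpha=\frac{\lambda(1+g)}{S},\qquad G_i=\frac\alpha\lambda\sum_{m=i}^Lm\gamma^{m-i},\qquad G_{L+1}=0.$$

The hypothesis on $\lambda$ gives $\alpha\le2\lambda/\kappa^2\le b_-p$. Also,

$$\gamma G_0=1+g,\qquad G_i=\alpha i/\lambda+\gamma G_{i+1}.\tag{9}$$

Choose $\varepsilon>0$, and set $\delta=\eta_-\varepsilon/2$ and $I=[p-\varepsilon,\eta_-+\varepsilon]$. We take $\varepsilon$ so small that, whenever $x\in I$ and $|y-x|\le\delta$,

$$x\ge\alpha,\qquad x-(\gamma y-\mu)\ge\alpha,\tag{10a}$$

$$\gamma b_-y\ge\mu,\qquad(1-\eta_-)(1+x)<1,\tag{10b}$$

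$$0\le y\le1,\qquad\delta\le\mu.\tag{10c}$$

This is possible because all these inequalities are strict at $\varepsilon=0$.

Finally, put $B=2/\gamma+\max_iG_i$ and $c=1-\eta_-/2$, and choose $n\ge4$ with $Bc^{n-2}\le\delta$. We use the MDP of Section 7. Only $R$ remains free.

**The trapping set.** Let $\mathcal B$ be the set of functions $w$ on states such that $w(\bot)=0$ and, for all $0\le i\le L$:

- (i) $x:=\gamma w(-1,0)-1$ lies in $I$;
- (ii) $|w(0,i)-x|\le\delta$;
- (iii) $|w(-k,i)|\le Bc^{k-1}$ for $1\le k\le n-1$;
- (iv) $\gamma w(-k,0)\le1$ for $2\le k\le n-1$.

This set is compact. It contains the function with $w(-1,0)=(1+p)/\gamma$, with $w(0,\cdot)=p$, and with zeros elsewhere. Condition (iii) at $k=n-1$ gives $|w(1,i)|\le\delta$.

Consider one round with step size $\eta=1-b\in[\eta_-,\eta_+]$, starting from

$$\pi=\pi[R\gamma Pw+\chi],\qquad w\in\mathcal B,\quad\Vert\chi\Vert_\infty<1.\tag{11}$$

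These policies form a nonempty open set. We show that the next policy again has the form (11), after the corridors are renumbered by one. All asymptotic notation refers to $R\to\infty$ and is uniform in $w$, $\chi$ and $\eta$.

For any $f$ with $f(\bot)=0$, define the *scores* of quit, walk and jump at $(j,i)$ to be, respectively,

$$0,\qquad\gamma f(j,i+1)-\mu,\qquad\gamma f(j-1,0)-1.$$

Let $\bar\Lambda f(j,i)$ be their maximum, and let $\bar\Lambda f(\bot)=0$. For bounded $f$, Table 2 gives

$$\Lambda(R\gamma Pf+\chi)=R\,\bar\Lambda f+O(1).\tag{12}$$

Likewise, the log-probability of an action under $\pi[R\gamma Pf+\chi]$ is $R(\text{score}-\bar\Lambda f)+O(1)$.

**Step 1: the discriminator.** Under every policy, the entrances and $\bot$ have visitation density bounded below by a constant, because their initial probabilities are. The expert moves forward with probability at least a constant times $1/R$. Therefore $\log\rho_E=o(R)$ at every state.

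For $i<L$, equation (2) reads

$$\rho_\pi(j,i+1)=(1-\gamma)\nu(j,i+1)+\gamma\rho_\pi(j,i)\bigl[\pi(\text{quit}|j,i)/R+\pi(\text{walk}|j,i)\bigr].$$

If $j\ne0$, the jump score under $w$ is nonpositive, by (iv) or by (ii) and (10c). Quit or walk then attains the maximum, so the bracket is $e^{-o(R)}$. Hence $\rho_\pi(j,i)=e^{-o(R)}$.

If $j=0$, the jump score is $x$. By (10a), it exceeds both other scores by at least $\alpha$. The bracket is thus at most $e^{-R\alpha+o(R)}$. Since $\nu(0,i)$ is of order $e^{-R\alpha i}$, induction gives $\rho_\pi(0,i)=e^{-R\alpha i+o(R)}$.

Consequently $d=R\bar d+o(R)$, where $\bar d(0,i)=\alpha i$ and $\bar d=0$ elsewhere.

**Step 2: the value function.** Put

$$x'=\gamma\bigl(bw(0,0)+G_0\bigr)-1=\gamma b\,w(0,0)+g.$$

By (8), $\gamma bx+g$ is a convex combination of $x$, with weight $\gamma b$, and a point of $[p,\eta_-]$. By (ii), the distance from $x'$ to $[p,\eta_-]$ is therefore at most $\gamma b\varepsilon+\delta\le c\varepsilon$. In particular, $x'$ lies in the interior of $I$.

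Define $\bar v(0,i)=G_i$, $\bar v(1,i)=x'$, and $\bar v=0$ elsewhere. We claim that

$$\bar v=\bar d/\lambda+\bar\Lambda(bw+\bar v)-\bar\Lambda(bw).\tag{13}$$

- *Corridor 0.* Under both $bw$ and $bw+\bar v$, the jump score is $b(1+x)-1<0$. For $i<L$, the walk score is nonnegative under both, by (10b) and $G_{i+1}\ge0$. The maxima therefore differ by $\gamma G_{i+1}$. At $i=L$, both maxima are zero. Thus (13) reduces to (9).
- *Corridor 1.* Under $bw$, the walk score is at most $\delta-\mu\le0$ and the jump score is nonpositive, so the maximum is zero. Under $bw+\bar v$, the jump score is $x'>0$ and the walk score is at most $\gamma(x'+\delta)-\mu\le x'$. The maxima differ by $x'$.
- *Corridor 2.* Only the jump score changes. It rises to at most $\gamma(x'+\delta)-1$, which is nonpositive by (10c). The maximum is unchanged.
- *Other states.* No score changes.

This proves (13). By (12) and Step 1, the contraction (5) moves $R\bar v$ by $o(R)$. Its fixed point is therefore $v=R\bar v+o(R)$.

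**Step 3: invariance.** Adding a constant to the logits does not change the policy. By (4), the next policy is thus $\pi[R\gamma Pw^++b\chi]$, where

$$w^+=bw+\frac{v-v(\bot)}R=bw+\bar v+o(1),\qquad w^+(\bot)=0.$$

Renumber corridor $j$ as $j-1$, which is a symmetry of the MDP. We check (i)–(iv) for $bw+\bar v$, writing $w$ with the old labels.

- (i) The new value of $x$ is $x'$, which is at distance at least $(1-c)\varepsilon$ from the ends of $I$.
- (ii) The deviation from $x'$ is $b|w(1,i)|\le(1-\eta_-)\delta$.
- (iii) For $k=1$, we have $|bw(0,i)+G_i|\le1+\max_iG_i<B$. For $k\ge2$, the old values are multiplied by $b\le1-\eta_-<c$.
- (iv) For $k=2$, the left side is $b(1+x)<1$. For $k\ge3$, it is at most $b<1$.

Each condition holds with a positive margin, uniformly in $w$ and $\eta$. For large $R$, the renumbered $w^+$ therefore lies in $\mathcal B$. By induction, every iterate has the form (11) up to renumbering.

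In every round, the agent quits at the current entrance $(0,0)$ with probability at most $e^{-R\alpha+O(1)}$. The expert quits there with probability $1-o(1)$, and $\rho_E(0,0)$ is bounded below independently of $R$. Hence $\inf_t\mathcal E_t$ is at least a positive constant times $R$, which exceeds $M$ for large $R$. ∎

### A.3 Proof of Theorem 2

Here $\gamma\ge1/2$, so $\kappa\ge1$. For a state distribution $\xi$ and a policy $\sigma$, write

$$\Vert f\Vert_{\xi,\sigma}^2=\sum_{s,a}\xi(s)\sigma(a|s)f(s,a)^2.$$

For distributions with the same support, define

$$\Delta(\xi\Vert\zeta)=\Bigl(\sum\xi\,\bigl(\log(\xi/\zeta)\bigr)_+^2\Bigr)^{1/2}.$$

The function $z\mapsto z(\log z)_+^2$ is convex, so $\Delta^2$ is an $f$-divergence. It is therefore jointly convex and satisfies data processing.

**Lemma 3 (Chain rules).** *Let $h=(\log(\sigma/\pi))_+$.*

*(a) $\Delta(\xi P_\sigma\Vert\zeta P_\pi)\le\Delta(\xi\Vert\zeta)+\Vert h\Vert_{\xi,\sigma}$.*

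*(b) For $0<q\le\gamma$, let $\xi'=(1-q)\sum_iq^i\xi P_\sigma^i$ and $\zeta'=(1-q)\sum_iq^i\zeta P_\pi^i$. Then $\Delta(\xi'\Vert\zeta')\le\Delta(\xi\Vert\zeta)+3\kappa\Vert h\Vert_{\xi',\sigma}$.*

*Proof.* Part (a) follows from data processing, applied to the joint laws of $(s,a)$, and Minkowski's inequality.

For (b), put $X=\Delta(\xi'\Vert\zeta')$, $Y=\Delta(\xi\Vert\zeta)$ and $Z=\Vert h\Vert_{\xi',\sigma}$. We have $\xi'=(1-q)\xi+q\xi'P_\sigma$, and similarly for $\zeta'$. Joint convexity and (a) give $X^2\le(1-q)Y^2+q(X+Z)^2$. Hence $X^2\le Y^2+\kappa(2XZ+Z^2)$, and so $(X-\kappa Z)^2\le Y^2+2\kappa^2Z^2$. This implies $X\le Y+3\kappa Z$. ∎

**An adapted norm.** Let $Q_\sigma=(1-\gamma^{3/2})\sum_i\gamma^{3i/2}P_\sigma^i$, which is a Markov kernel. The exponent $3/2$ lies between $1$ and $2$, and this gives two estimates. First, (2) implies $\rho_\pi P_\pi\le\rho_\pi/\gamma$, so

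$$\rho_\pi P_\pi\le3\rho_\pi,\qquad\rho_\pi Q_\pi\le\frac{1-\gamma^{3/2}}{1-\gamma^{1/2}}\rho_\pi\le3\rho_\pi.\tag{14}$$

Second, for $f\ge0$, the Cauchy–Schwarz and Jensen inequalities give

$$\Bigl(\sum_i\gamma^iP_\sigma^if\Bigr)^2\le\frac{Q_\sigma f^2}{(1-\gamma^{1/2})(1-\gamma^{3/2})}\le\frac{2\,Q_\sigma f^2}{(1-\gamma)^2}.\tag{15}$$

For a finite set $\Sigma$ of policies, define

$$\Xi_0=\{\rho_\sigma:\sigma\in\Sigma\},\qquad\Xi_{k+1}=\{\xi P_\sigma,\ \xi Q_\sigma:\xi\in\Xi_k,\ \sigma\in\Sigma\},$$

$$\Vert f\Vert_\Sigma=\sup\bigl\{2^{-k}\Vert f\Vert_{\xi,\sigma}:k\ge0,\ \xi\in\Xi_k,\ \sigma\in\Sigma\bigr\}.$$

This is a norm. It is nondecreasing in $\Sigma$ and is at most $\Vert f\Vert_\infty$.

**Lemma 4 (From logits to densities).** *Suppose that each policy in $\Sigma$ can be written as $\pi[\theta]$ with $\Vert\theta\Vert_\Sigma\le\Theta$. Then, for all $\pi,\pi'\in\Sigma$,*

$$\bigl\Vert(\log(\rho_{\pi'}/\rho_\pi))_+\bigr\Vert_\Sigma\le27\kappa\Theta.$$

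*Proof.* Let $f$ be the logits of $\sigma\in\Sigma$ minus those of $\pi$, so that $\Vert f\Vert_\Sigma\le2\Theta$. By Jensen's inequality,

$$\log(\sigma/\pi)=f-\log\mathbb E_{\pi^s}e^f\le f-\mathbb E_{\pi^s}f.$$

Therefore, for $\xi\in\Xi_j$,

$$\Vert(\log(\sigma/\pi))_+\Vert_{\xi,\sigma}\le\Vert f\Vert_{\xi,\sigma}+\Vert f\Vert_{\xi,\pi}\le2^{j+2}\Theta.\tag{16}$$

Lemma 3(b) with $q=\gamma$ and both starting distributions equal to $\nu$ now gives

$$\Delta(\rho_\sigma\Vert\rho_\pi)\le12\kappa\Theta\qquad(\sigma\in\Sigma).\tag{17}$$

Fix $\xi=\rho_\sigma M_1\cdots M_k\in\Xi_k$, where each $M_j$ is a $P$-kernel or a $Q$-kernel of a policy in $\Sigma$. Let $\zeta$ be the same product with every policy, including $\sigma$, replaced by $\pi$. By (14), $\zeta\le3^k\rho_\pi$. By (16), (17) and $k$ applications of Lemma 3,

$$\Delta(\xi\Vert\zeta)\le12\kappa\Theta\sum_{j=0}^k2^j\le24\kappa\Theta\,2^k.$$

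Split the states according to whether $\xi\le3^k\rho_{\pi'}$. Where this fails, we have $\rho_{\pi'}/\rho_\pi\le\xi/(3^k\rho_\pi)\le\xi/\zeta$. Thus

$$\sum\xi\,\bigl(\log(\rho_{\pi'}/\rho_\pi)\bigr)_+^2\le3^k\Delta(\rho_{\pi'}\Vert\rho_\pi)^2+\Delta(\xi\Vert\zeta)^2\le4^k\cdot720\,\kappa^2\Theta^2.$$

Since $720\le27^2$, the lemma follows. ∎

**Contraction.** Fix $T$, put $\theta_1=\log(\pi_1/\pi_E)$, and define $\theta_t$ by (4). For $m\le T$, set

$$\Sigma_m=\{\pi_E\}\cup\{\pi_t,\phi_t:m\le t\le T\},\qquad\Theta_m=\max_{m\le t\le T}\Vert\theta_t\Vert_{\Sigma_m}.$$

The policies in $\Sigma_m$ have logits $0$, $\theta_t$ and $b_t\theta_t$, so Lemma 4 applies with $\Theta=\Theta_m$. For $m\le t<T$, the positive and negative parts of $d_t$ therefore have $\Sigma_m$-norm at most $27\kappa\Theta_m$. By (6) and (15),

$$v_t^2\le\frac2{\lambda^2(1-\gamma)^2}\Bigl(Q_{\pi_{t+1}}(d_t)_+^2+Q_{\phi_t}(d_t)_-^2\Bigr).$$

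Take $\xi\in\Xi_k$ and $\sigma\in\Sigma_m$. Both $\xi P_\sigma Q_{\pi_{t+1}}$ and $\xi P_\sigma Q_{\phi_t}$ belong to $\Xi_{k+2}$. Hence

$$\Vert Pv_t\Vert_{\xi,\sigma}^2\le\langle\xi P_\sigma,v_t^2\rangle\le\frac{4\cdot4^{k+2}(27\kappa\Theta_m)^2}{\lambda^2(1-\gamma)^2}.$$

It follows that

$$\Vert\gamma Pv_t\Vert_{\Sigma_m}\le\frac{216\kappa^2}\lambda\Theta_m\le\frac{\eta_-}2\Theta_m.$$

By (4), $\Vert\theta_{t+1}\Vert_{\Sigma_m}\le(1-\eta_-/2)\Theta_m$. Since $\Sigma_{m+1}\subseteq\Sigma_m$, we obtain $\Theta_{m+1}\le(1-\eta_-/2)\Theta_m$.

The same bound gives $\Theta_1\le\max\{\Vert\theta_1\Vert_\infty,(1-\eta_-/2)\Theta_1\}$. As $\Theta_1$ is finite, $\Theta_1\le\Vert\theta_1\Vert_\infty$. Finally, convexity gives $\Lambda(\theta_T)(s)\le\mathbb E_{\pi_T^s}\theta_T$, so

$$\mathcal E_T=\sum_s\rho_E(s)\bigl(\Lambda(\theta_T)(s)-\mathbb E_{\pi_E^s}\theta_T\bigr)\le\Vert\theta_T\Vert_{\rho_E,\pi_T}+\Vert\theta_T\Vert_{\rho_E,\pi_E}\le2\Theta_T.$$

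This proves the theorem. ∎

### A.4 Proof of Proposition 1

Put $\beta=\kappa/\lambda$ and

$$J_t(\sigma)=\frac{K(\sigma\Vert\pi_t)-K(\sigma\Vert\pi_E)}\lambda-\eta_tD(\sigma\Vert\pi_E)-b_tD(\sigma\Vert\pi_t).\tag{18}$$

We have $\langle\rho_\sigma,d_t\rangle=K(\sigma\Vert\pi_t)-K(\sigma\Vert\pi_E)$. By (3), the objective of MD-AIRL divided by $\lambda$ is therefore $J_t(\sigma)+\langle\rho_\sigma,u_t\rangle$. Lemma 2(b) gives

$$\mathcal E_{t+1}=J_t(\pi_{t+1})-J_t(\pi_E)+\langle\rho_{\pi_{t+1}}-\rho_E,u_t\rangle.$$

Write $K_+=K(\pi_{t+1}\Vert\pi_E)$ and $U=\max_su_t(s)$. Since $\beta\le b_t$, Lemma 2(a) gives $J_t(\pi_{t+1})\le-K_+/\lambda$. Also $-J_t(\pi_E)\le b_t\mathcal E_t$. By Pinsker's inequality and $0\le u_t\le U$, the last term is at most $U\sqrt{K_+/2}\le K_+/\lambda+\lambda U^2/8$. Therefore

$$\mathcal E_{t+1}\le b_t\mathcal E_t+\lambda U^2/8.$$

Jensen's inequality and the bound $\mathrm{KL}\le\chi^2$ give

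$$u_t(s)\le\eta_t\mathrm{KL}(\pi_t^s\Vert\pi_E^s)\le\eta_t\sum_a\frac{(\pi_t(a|s)-\pi_E(a|s))^2}{\pi_E(a|s)}\le\frac{\eta_t\rho_E(s)}{m_E}\Vert\pi_t^s-\pi_E^s\Vert_1.$$

Pinsker's inequality then yields $U^2\le2\eta_t^2\mathcal E_t/m_E^2$, which proves the stated bound. If $\eta_t\to0$, then eventually $\mathcal E_{t+1}\le(1-\eta_t/2)\mathcal E_t$. Hence $\sum_t\eta_t=\infty$ implies $\mathcal E_t\to0$. ∎

### A.5 Proof of Theorem 3

Algorithm 1 maximizes $J_t$ in (18). Define

$$C_t(\sigma)=D(\sigma\Vert\pi_E)+\frac{K(\sigma\Vert\pi_E)}{\lambda\eta_t},\qquad\Phi_t=\sup_\sigma\bigl\{D(\sigma\Vert\pi_t)-C_t(\sigma)\bigr\}.$$

Taking $\sigma=\pi_E$ shows that $\Phi_t\ge\mathcal E_t$. Dropping the $K$ term shows that $\Phi_1\le\Vert\log(\pi_1/\pi_E)\Vert_\infty$. In this notation,

$$J_t(\sigma)=K(\sigma\Vert\pi_t)/\lambda-\eta_tC_t(\sigma)-b_tD(\sigma\Vert\pi_t).$$

Let $a_t=(\beta-b_t)_+$. Since $\beta<1$, we have $a_t\le\eta_t$. By Lemma 2(a), every $\sigma$ satisfies

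$$J_t(\sigma)\le a_tD(\sigma\Vert\pi_t)-\eta_tC_t(\sigma)\le a_t\Phi_t.$$

The step sizes are nonincreasing, so $C_{t+1}\ge C_t$. Lemma 2(b) now gives, for every $\sigma$,

$$\begin{aligned}D(\sigma\Vert\pi_{t+1})-C_{t+1}(\sigma)&\le J_t(\pi_{t+1})-J_t(\sigma)-C_t(\sigma)\\&\le a_t\Phi_t+b_t\bigl(D(\sigma\Vert\pi_t)-C_t(\sigma)\bigr)\\&\le\max\{\beta,b_t\}\,\Phi_t.\end{aligned}$$

Thus $\Phi_{t+1}\le\max\{\kappa/\lambda,1-\eta_t\}\,\Phi_t$, and iterating proves the theorem. ∎
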